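\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathscr{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\TV}{\mathrm{TV}}
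\newcommand{\BReg}{\mathrm{BReg}}
\newcommand{\PS}{\phi^{\mathrm{PS}}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\allowdisplaybreaks

\begin{document}
\title{\bf Posterior Sampling for Episodic POMDPs with Nearly Optimal Dependence on the Number of Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the regret of posterior sampling over $K$ episodes of an unknown POMDP with $S$ states, $A$ actions, $O$ observations and horizon $H$. For revealing POMDPs, the known bound for this algorithm grows as $O^{3/2}$, and the best known bound for any algorithm grows as $O$. We show that the correct exponent is $1/2$. Under any prior on $\gamma$-revealing POMDPs, unmodified posterior sampling has Bayesian regret at most $\gamma^{-1}B^{\ell+2}O^{1/2+2^{-\ell}}\sqrt K$ for every integer $\ell\ge1$, where $B=\Ot(HS^2A)$. We prove a lower bound of order $\gamma^{-1}\sqrt{OK}$ up to logarithmic factors, where $\gamma^{-1}O^{1/4}\sqrt K$ was known. A second upper bound improves on the best previous one by a factor of at least $\sqrt H$, up to logarithms, for all values of the parameters. Finally, for general POMDPs we reduce the exponential factor in the regret of posterior sampling from $\sqrt{(OA)^H}$ to the optimal $\sqrt{A^{H-1}}$.
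\end{abstract}

\section{Introduction}

Posterior sampling explores an unknown environment by drawing one model from the posterior and following the optimal policy of that model. It needs only a sampler and a planner. In tabular Markov decision processes (MDPs), this simplicity costs nothing to leading order: the algorithm attains the minimax regret rate under every prior \citep{goo2026}.

Much less is known for partially observable MDPs (POMDPs). \citet{tang2023} analyzed posterior sampling in this setting under the name PS4POMDPs. When the observation matrices have smallest singular value at least $\alpha$, they proved the Bayesian regret bound
\begin{equation}\label{eq:tang}
\Ot\big(\alpha^{-2}H^{5/2}S^2O\sqrt{A(O+SA)K}\big).
\end{equation}
Such POMDPs are $\gamma$-revealing with $\gamma=\alpha/\sqrt S$ (Assumption~\ref{as:rev}). To our knowledge, the best regret bound for that larger class is due to \citet[Theorem 8]{chen2023lower}. It holds for three more elaborate algorithms and, with rewards in $[0,1]$ at each step, reads
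\begin{equation}\label{eq:chen}
\Ot\big(\gamma^{-1}H^{5/2}S\sqrt{OA(O+SA)K}\big).
\end{equation}
Their lower bound scales as $\gamma^{-1}O^{1/4}\sqrt K$. The resulting gap of $O^{3/4}$ matters because observations can be far more numerous than latent states.

In this paper, we close this gap in the exponent of $O$ from both sides. The upper bound is attained by PS4POMDPs with no change to the algorithm.

The \textit{main contributions} are as follows. (i) For every $\delta>0$, the Bayesian regret of PS4POMDPs on $\gamma$-revealing POMDPs is at most $\gamma^{-1}O^{1/2+\delta}\sqrt K$ times a polynomial in $S,A,H,\log(OK)$, whose degree is logarithmic in $1/\delta$ (Theorem~\ref{thm:main}). (ii) Every algorithm incurs regret $\tilde\Omega(\gamma^{-1}H\sqrt{OK})$ on a family with four states and two actions (Theorem~\ref{thm:lower}). The same family shows that the known sample complexity bound is tight, up to logarithms, jointly in $O$, $\gamma$ and the accuracy. (iii) PS4POMDPs satisfies \eqref{eq:chen} with $H^2$ in place of $H^{5/2}$, and with the first factor $O$ replaced by a class-dependent constant $\kappa\le O$ (Theorem~\ref{thm:kappa}). (iv) For general POMDPs, its regret has no factor $O^{H/2}$ (Theorem~\ref{thm:general}).

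\section{Related Literature on POMDPs}

Without assumptions, learning a POMDP takes a number of episodes exponential in $H$ \citep{krishnamurthy2016}. Guarantees with the exponential factor $A^H$ are available for algorithms based on reusing trajectories \citep{kearns1999} or on coverability \citep{xie2023}. For posterior sampling, \citet{tang2023} obtained the factor $(OA)^H$. Our Theorem~\ref{thm:general} combines the importance-weighting idea behind the former results with the information ratio of \citet{russo2016}.

\citet{jin2020} introduced the singular value condition and analyzed it through observable operators, and \citet{liu2022} proved $\sqrt K$ regret under it. \citet{chen2023b} obtained the optimal dependence on the revealing constant through their notion of B-stability. The one-step errors in Appendix~\ref{app:errors} are a latent-space version of their decomposition. In their work and in \citet{zhong2022}, $O$ enters polynomially only through the complexity of the model class. However, both collect data with policies that insert uniformly random actions, so their guarantees do not give $\sqrt K$ regret for the policies actually executed. \citet{arora2026} studies policy regret in partially observable games. The bounds there are expressed through an eluder dimension and a confidence radius, and they do not determine the exponent of $O$.

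The work closest to ours is that of \citet{tang2023} and \citet{chen2023lower}. Both bound the regret of the executed policies, and both pay for exploring each observation--action pair separately. Theorem~\ref{thm:main} avoids almost all of this cost. On the lower bound side, \citet{chen2023lower} hide a combination lock behind a uniformity test, which yields $\gamma^{-1}O^{1/4}\sqrt{SAHK}$ when the total reward is at most one. They also note that contextual bandits give a lower bound with the right power of $O$ but no factor $\gamma^{-1}$. We keep their lock and their use of the second moment method \citep{ingster2003}. We replace the uniformity test with the detection of a rank-one signal, as in spiked matrix models \citep{perry2018}.

\section{Preliminaries}

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$ and $\mathbf e_s$ for a standard basis vector. The symbol $\|\cdot\|_1$ denotes the $\ell_1$ norm of a vector or the induced norm of a matrix, and $\|\cdot\|_{\rm sum}$ is the sum of the absolute entries of a matrix. For a vector $x$, $|x|$ is taken coordinatewise. We put $\Hel^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$ and write $I(\cdot\,;\cdot)$ for mutual information in nats. The relation $\lesssim$ hides absolute constants, while $\Ot$ and $\tilde\Omega$ also hide logarithmic factors.

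\textbf{The Environment Model.} We use the model of \citet{tang2023}. There are $S$ states, $A$ actions, and a set $\cO$ of $O$ observations. A parameter $\theta$ specifies an initial distribution $b_1^\theta$, transition matrices $\mathbb T^\theta_{h,a}\in\mathbb R^{S\times S}$ for $h<H$, and observation matrices $\bZ_h^\theta\in\mathbb R^{O\times S}$ for $h\le H$. All matrices are column-stochastic. At step $h$, the hidden state emits $o_h$, the agent picks $a_h$, and it earns $r_h(o_h,a_h)\in[0,1]$.

Write $\tau_h=(o_1,a_1,\dots,o_h,a_h)$ and $\tau=\tau_H$. A deterministic policy plays $a_h=\pi_h(\tau_{h-1},o_h)$, and $\varPi$ is the finite set of such policies. Probabilities of histories factor as $\Pr_\theta^\pi(\tau_h)=\pi(\tau_h)\Pr^-_\theta(\tau_h)$. Here $\pi(\tau_h)\in\{0,1\}$ indicates that the actions agree with $\pi$, and $\Pr_\theta^-(\tau_h)$ is the probability of the observations when the actions are fixed in advance. The expected total reward is $V_\theta^\pi$, and $V^*_\theta=\max_\pi V^\pi_\theta$.

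\textbf{Learning Agent's Knowledge and Objective.} The agent knows the rewards and a Borel prior $\nu^1$ on a parameter set $\varTheta$, from which the true parameter $\theta^*$ is drawn. In episode $k$, a learning algorithm $\phi$ uses $\cD_k=(\pi^j,\tau^j)_{j<k}$ to choose a possibly random policy $\pi^k$. Its Bayesian regret is
\[
\BReg(\phi,K)=\E\sum_{k=1}^K\big(V^*_{\theta^*}-V^{\pi^k}_{\theta^*}\big).
\]

\textbf{The Algorithm.} PS4POMDPs, denoted $\PS$, draws $\tilde\theta^k$ from the posterior $\nu^k$ of $\theta^*$ given $\cD_k$. It then plays $\pi^k\in\arg\max_\pi V^\pi_{\tilde\theta^k}$, with ties broken in a fixed order. For this algorithm we write
\[
\cI_k=I(\theta^*;\tau^k\mid\cD_k,\pi^k),\qquad \cI=I(\theta^*;\cD_{K+1}).
\]
Lemma~\ref{lem:basic} shows that $\cI\le HS(O+SA)\log(K+1)$ for every prior.

\textbf{Assumptions on the Environment.} Except in Theorem~\ref{thm:general}, we assume the following.

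\begin{assumption}[$\gamma$-revealing]\label{as:rev}
For all $\theta\in\varTheta$ and $h\in[H]$, there is a matrix $\bG_h^\theta$ with $\bG_h^\theta\bZ_h^\theta=\mathbf I$ and $\|\bG_h^\theta\|_1\le1/\gamma$.
\end{assumption}

Necessarily $\gamma\le1$. We take the admissible $\bG_h^\theta$ of least Frobenius norm, which is a measurable choice. If $O\ge S$ and $\sigma_{\min}(\bZ_h^\theta)\ge\alpha$, then the pseudoinverse has $\ell_1$ norm at most $\sqrt S/\alpha$. Hence \emph{all our upper bounds hold under the assumption of \citet{tang2023} with $\gamma^{-1}=\sqrt S/\alpha$}. The proofs apply $\bG_h^\theta\bZ_h^\theta$ only to beliefs of the model $\theta$. They therefore also cover the definition of \citet{chen2023lower}, which requires the identity only on the range of the preceding transition kernel.

\section{Main Results}

We begin with arbitrary POMDPs and then turn to the revealing case. All upper bounds hold for every prior and every $K\ge1$.

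\begin{theorem}\label{thm:general}
For general POMDPs,
\[
\BReg(\PS,K)\le2H\sqrt{A^{H-1}K\cI}=\Ot\Big(H^{3/2}\sqrt{(S^2A+SO)A^{H-1}K}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:general}. The exponential factor agrees with the lower bound $\frac1{20}\sqrt{A^{H-1}K}$ of \citet{tang2023}.

For revealing POMDPs, the next result shows that the costs $\gamma^{-1}$ and $\sqrt O$ multiply.

\begin{theorem}\label{thm:lower}
Let $O\ge6$, $\gamma\in(0,1]$ and $m=\lceil\log_2(O/\gamma^2)\rceil$. Suppose that $\gamma\le1/(16m)$, $H\ge2m$ and $K\ge O/\gamma^2$. There is a prior on $\gamma$-revealing POMDPs with $S=4$ and $A=2$ under which every algorithm $\phi$ satisfies
\[
\BReg(\phi,K)\ge10^{-4}\,m^{-3/2}\,\gamma^{-1}H\sqrt{OK}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{remark}\label{rem:pac}
That appendix also shows that $\tilde\Omega(O/(\gamma^2\varepsilon^2))$ episodes are needed to find an $\varepsilon H$-optimal policy. In $(O,\gamma,\varepsilon)$, this matches the upper bound of \citet{chen2023b}, as restated in \citet{chen2023lower}. The previous lower bound scaled as $\sqrt O/(\gamma^2\varepsilon^2)$.
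\end{remark}

Our main theorem shows that posterior sampling attains the exponent of Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:main}
Let $\iota=\lceil\log_2(2SOK)\rceil$ and $B=C_0HS^2A\iota$, where $C_0$ is a sufficiently large absolute constant. Under Assumption~\ref{as:rev}, for every integer $\ell\ge1$,
\begin{equation}\label{eq:main}
\BReg(\PS,K)\le\gamma^{-1}H\iota B^{\ell+1/2}O^{2^{-\ell}}\big(1+2\sqrt{K\cI}\big)\le\tfrac12\gamma^{-1}B^{\ell+2}O^{1/2+2^{-\ell}}\sqrt K.
\end{equation}
In particular,
\begin{equation}\label{eq:main2}
\BReg(\PS,K)\le\gamma^{-1}B^{\,3+\log_2\log_2(4O)}\sqrt{OK}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The integer $\ell$ appears only in the analysis. The theorem improves on \eqref{eq:chen} once $O$ exceeds a fixed power of $B$. The following bound improves on \eqref{eq:tang} and \eqref{eq:chen} for all $O$.

\begin{theorem}\label{thm:kappa}
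Let $\kappa=\max_h\sum_o\sup_{\theta\in\varTheta}\max_s\bZ_h^\theta(o,s)$, so that $1\le\kappa\le O$. Under Assumption~\ref{as:rev},
\[
\BReg(\PS,K)\lesssim\gamma^{-1}H^2S\sqrt{\kappa A(O+SA)K}\,\log(K+1).
\]
\end{theorem}

The proof is in Appendix~\ref{app:kappa}. The family in Theorem~\ref{thm:lower} has $\kappa\le4$. On that family with $H=2m$, Theorems~\ref{thm:lower} and~\ref{thm:kappa} agree up to logarithmic factors.

\begin{remark}
Optimality of $\pi^k$ is used only in the identity of Lemma~\ref{lem:basic}(a). The extensions in \citet{tang2023} therefore carry over. An $\epsilon_k$-optimal planner adds $\sum_k\epsilon_k$ to each upper bound. The bounds also hold relative to a restricted policy class, which covers their multi-agent model.
\end{remark}

Finally, the improved rates do not depend on measuring regret in the Bayesian sense.

\begin{corollary}
Fix $\varTheta$ and $K$. There is an algorithm whose expected regret at every $\theta\in\varTheta$ satisfies the prior-independent bound of Theorem~\ref{thm:general} and, under Assumption~\ref{as:rev}, those of Theorems~\ref{thm:main} and~\ref{thm:kappa}.
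\end{corollary}

\begin{proof}
There are finitely many deterministic $K$-episode algorithms, and regret is bounded. By the minimax theorem, the least worst-case regret of a mixture of them equals the supremum of the optimal Bayesian regret over finitely supported priors.
\end{proof}

\section{Proof Outline}

\subsection{Regret Lower Bound}

In a small fraction $\epsilon$ of the episodes, a hidden sign is carried from step $1$ to step $m$, provided that the agent enters the right action sequence. The sign is displayed at both ends, and faintly in between, but always through an unknown labeling of the observations. No single observation says anything about the labels. Until the whole sequence is found, the strongest evidence is a rank-one correlation of size $\epsilon\gamma$ between two observations. Detecting it takes about $O/(\epsilon\gamma)^2$ episodes. Both ends must be hidden, since otherwise the sequence could be learned one action at a time from the exposed end.

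\subsection{Regret Upper Bound}

All three upper bounds start from the following standard facts, proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
Under PS4POMDPs:
\begin{enumerate}
\item[(a)] $\E[V^*_{\theta^*}-V^{\pi^k}_{\theta^*}]=\E[V^{\pi^k}_{\tilde\theta^k}-V^{\pi^k}_{\theta^*}]\le H\,\E\|\Pr^{\pi^k}_{\tilde\theta^k}-\Pr^{\pi^k}_{\theta^*}\|_\TV$.
\item[(b)] $\sum_{k=1}^K\cI_k=\cI\le HS(O+SA)\log(K+1)$.
\end{enumerate}
\end{lemma}

The regret is thus controlled by the error of a sampled model under \emph{its own} policy. The information gain controls its error under an \emph{independently} sampled policy. Passing from one to the other is known as decoupling \citep{russo2016,foster2021}. Theorem~\ref{thm:main} rests on the following inequality of this type.

\begin{proposition}[Decoupling]\label{prop:dec}
Let Assumption~\ref{as:rev} hold. Fix $\theta\in\varTheta$ and a distribution $\Gamma$ on $\varTheta\times\varPi$ with marginals $\nu$ and $\lambda$. Put $\beta=\iint\Hel^2(\Pr^\pi_\theta,\Pr^\pi_{\theta'})\,d\nu(\theta')\,d\lambda(\pi)$. For every integer $\ell\ge1$,
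\[
\int\|\Pr^\pi_{\theta'}-\Pr^\pi_\theta\|_\TV\,d\Gamma(\theta',\pi)\le\gamma^{-1}\iota B^{\ell+1/2}O^{2^{-\ell}}\big(\sqrt\beta+1/K\big).
\]
\end{proposition}

To prove it, we write the total error as a sum of one-step errors. The one-step error at observation $o$ is bounded by the current belief error times a weight $f^{\theta'}(o)$, plus a term that decouples with no loss in $O$. The weights sum to at most $2S$. The difficulty is that different models may concentrate them on different observations that are rare under $\theta$. We call such observations \emph{heavy}. A direct use of Cauchy--Schwarz loses $\sqrt O$ on them.

We instead replace the policy of each model by the policy of another model with a similar weight. This bounds the one-step errors by belief errors under a new coupling whose marginals are still dominated by $\nu$ and $\lambda$. Belief errors are in turn sums of one-step errors, so the argument can be iterated.

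We measure progress by the probability $\delta$ of the histories on which the belief error is not yet controlled. An outlier removal lemma shows that one-step errors are then controlled outside a set of probability about $\delta$. A history remains uncontrolled only if it lies in this set \emph{and} is followed by a heavy observation, which can also be given probability about $\delta$. Each round therefore squares $\delta$ at the price of a factor $B$, and about $\log_2\log_2O$ rounds suffice.

Theorem~\ref{thm:kappa} uses the elliptical potential argument, as in \citet{tang2023} and \citet{chen2023lower}. We apply it along the realized trajectories, so that all $H$ steps share one information budget. The true and sampled models are compared through a common data-dependent reference, as in \citet{osband2013} and \citet{goo2026}. Here the reference is the Bayesian predictive distribution.

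\section{Conclusions}

Among regret bounds for revealing POMDPs that are polynomial in $S$, $A$ and $H$, the infimum of the exponent of $O$ multiplying $\gamma^{-1}\sqrt K$ is $1/2$. Plain posterior sampling achieves every larger exponent. Three questions remain. We do not know whether the factor $B^{\log_2\log_2(4O)}$ in \eqref{eq:main2} can be replaced by a fixed polynomial. The optimal dependence on $S$, $A$ and $H$ is also open. Lastly, our hard instances have smallest singular value of order $\gamma/\sqrt O$, so they do not settle the joint dependence on $O$ and the parameter $\alpha$.

\begin{thebibliography}{99}\small
\bibitem[Arora(2026)]{arora2026} R.~Arora. Minimax-optimal policy regret in partially observable Markov games. \emph{ICML}, 2026. arXiv:2606.02363.
\bibitem[Chen et~al.(2023a)]{chen2023b} F.~Chen, Y.~Bai, and S.~Mei. Partially observable RL with B-stability: Unified structural condition and sharp sample-efficient algorithms. \emph{ICLR}, 2023. arXiv:2209.14990.
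\bibitem[Chen et~al.(2023b)]{chen2023lower} F.~Chen, H.~Wang, C.~Xiong, S.~Mei, and Y.~Bai. Lower bounds for learning in revealing POMDPs. \emph{ICML}, 2023. arXiv:2302.01333.
\bibitem[Dunagan and Vempala(2004)]{dunagan2004} J.~Dunagan and S.~Vempala. Optimal outlier removal in high-dimensional spaces. \emph{J. Comput. Syst. Sci.}, 68(2), 2004.
\bibitem[Foster et~al.(2021)]{foster2021} D.~Foster, S.~Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem[Goo and Hong(2026)]{goo2026} T.~Goo and K.~Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
\bibitem[Ingster and Suslina(2003)]{ingster2003} Y.~Ingster and I.~Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem[Jin et~al.(2020)]{jin2020} C.~Jin, S.~Kakade, A.~Krishnamurthy, and Q.~Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. \emph{NeurIPS}, 2020.
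\bibitem[Kearns et~al.(1999)]{kearns1999} M.~Kearns, Y.~Mansour, and A.~Ng. Approximate planning in large POMDPs via reusable trajectories. \emph{NeurIPS}, 1999.
\bibitem[Krishnamurthy et~al.(2016)]{krishnamurthy2016} A.~Krishnamurthy, A.~Agarwal, and J.~Langford. PAC reinforcement learning with rich observations. \emph{NeurIPS}, 2016.
\bibitem[Langberg and Schulman(2010)]{langberg2010} M.~Langberg and L.~Schulman. Universal $\varepsilon$-approximators for integrals. \emph{SODA}, 2010.
\bibitem[Liu et~al.(2022)]{liu2022} Q.~Liu, A.~Chung, C.~Szepesv\'ari, and C.~Jin. When is partially observable reinforcement learning not scary? \emph{COLT}, 2022.
\bibitem[Osband et~al.(2013)]{osband2013} I.~Osband, D.~Russo, and B.~Van Roy. (More) efficient reinforcement learning via posterior sampling. \emph{NeurIPS}, 2013.
\bibitem[Perry et~al.(2018)]{perry2018} A.~Perry, A.~Wein, A.~Bandeira, and A.~Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. \emph{Ann. Statist.}, 46(5), 2018.
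\bibitem[Russo and Van Roy(2016)]{russo2016} D.~Russo and B.~Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 17, 2016.
\bibitem[Tang et~al.(2023)]{tang2023} D.~Tang, D.~Ye, R.~Jain, A.~Nayyar, and P.~Nuzzo. Posterior sampling-based online learning for episodic POMDPs. arXiv:2310.10107, 2023.
\bibitem[Xie et~al.(2023)]{xie2023} T.~Xie, D.~Foster, Y.~Bai, N.~Jiang, and S.~Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.
\bibitem[Zhong et~al.(2022)]{zhong2022} H.~Zhong, W.~Xiong, S.~Zheng, L.~Wang, Z.~Wang, Z.~Yang, and T.~Zhang. GEC: A unified framework for interactive decision making in MDP, POMDP, and beyond. arXiv:2211.01962, 2022.
\end{thebibliography}

\appendix

\section{Outlier Removal and Resampling Results}

Throughout this appendix and Appendix~\ref{app:main}, $\eta=1/(SOK)$. Note that $\log(1+1/\eta)\le\iota$ and $2^{-\iota}\le\eta$.

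\subsection{Outlier Removal}

The following is a version for seminorms of the outlier removal theorem of \citet{dunagan2004}. The volume argument follows their approach.

\begin{lemma}\label{lem:outlier}
Let $(N_j)_{j\in J}$ be finitely many seminorms on $\mathbb R^S$ with $N_j\le\|\cdot\|_\infty$. Let $\mu_j>0$ be weights with sum at most $1$, and let $\delta>0$. There is $J'\subseteq J$ such that $\sum_{j\notin J'}\mu_j\le\delta S\iota$ and
\[
\delta N_j\le\eta\|\cdot\|_\infty+\sum_{i\in J'}\mu_iN_i\qquad\text{for all }j\in J'.
\]
\end{lemma}

\begin{proof}
Start from $J'=J$ and delete violating indices one at a time. Let $N$ be the current norm on the right side. If $j$ violates the inequality, there is $x_0$ with $N(x_0)=1$ and $s:=N_j(x_0)>1/\delta$. Since $\eta>0$, we have $\mu_js<1$.

By Hahn--Banach, there is a linear functional $\varphi$ with $|\varphi|\le N_j$ and $\varphi(x_0)=s$. Put $c=\mu_j/(1-\mu_js)$ and $\Phi x=x+c\varphi(x)x_0$. Then $\varphi(\Phi x)=(1+cs)\varphi(x)$ and $\mu_j(1+cs)=c$, so
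\[
(N-\mu_jN_j)(\Phi x)\le N(x)+c|\varphi(x)|-\mu_j(1+cs)|\varphi(x)|=N(x).
\]
Thus $\Phi$ maps the old unit ball into the new one. Deleting $j$ multiplies the volume of the unit ball by at least $\det\Phi=(1-\mu_js)^{-1}\ge e^{\mu_j/\delta}$.

At all times $\eta\|\cdot\|_\infty\le N\le(1+\eta)\|\cdot\|_\infty$. The volume therefore grows by a total factor of at most $(1+1/\eta)^S\le e^{S\iota}$, which bounds the deleted weight.
\end{proof}

\subsection{A Resampling Result for Theorem~\ref{thm:main}}

Fix distributions $\nu$ on $\varTheta$ and $\lambda$ on $\varPi$. A \emph{sub-coupling} is a measure on $\varTheta\times\varPi$ whose marginals are at most $\nu$ and $\lambda$. Densities are taken with respect to $\nu\otimes\lambda$, and $\iint$ denotes integration against that measure. For a seminorm $N$ on $\mathbb R^S$ and a matrix $\bE$ with $S$ columns, $N(\bE)$ is the sum of $N$ over the rows of $\bE$.

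\begin{proposition}\label{prop:resample}
Let $f^{\theta'}:\cO\to[0,1]$ be measurable in $\theta'$ with $\sum_of^{\theta'}(o)\le2S$. Let $\rho(o)\ge1/O$ satisfy $\sum_o\rho(o)\le2S$. Let $\Gamma$ be a sub-coupling, and let $N_{\pi,o}\le\|\cdot\|_\infty$ be seminorms on $\mathbb R^S$. Then there are functions $w_o\ge0$ on $\varTheta\times\varPi$ such that:
\begin{enumerate}
\item[(a)] $\iint w_o\le1$ and $\iint w_o^2\le\iota^2$.
\item[(b)] $\frac1{6S}\sum_of^{\theta'}(o)w_o(\theta',\pi)$ is the density of a sub-coupling.
\item[(c)] For every $o$ and every measurable family of matrices with $\|\bE^{\theta'}\|_{\rm sum}\le c$,
\[
\int N_{\pi,o}(\bE^{\theta'})\,d\Gamma\le2S\iota\iint N_{\pi,o}(\bE^{\theta'})\,w_o+3S\iota\eta c.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $o$. Put $\theta'$ in the bin $\varTheta_i$ if $i$ is the least nonnegative integer with $f^{\theta'}(o)\le2^i\rho(o)$. There are at most $\lceil\log_2O\rceil+1\le\iota$ bins. Any two members of a bin satisfy
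\begin{equation}\label{eq:bin}
f^{\theta'}(o)\le2f^{\theta''}(o)+\rho(o).
\end{equation}

For each bin of positive mass, give the policy $\pi$ the weight $\Gamma(\varTheta_i\times\{\pi\})$. Drop the zero weights, normalize, and apply Lemma~\ref{lem:outlier} with $\delta=1/(2S\iota)$. The retained set $\varPi'$ has at least half the weight, and we call $\varTheta_i\times\varPi'$ a \emph{cell}. Repeat on the deleted policies, for $\iota$ rounds in all or until none remain.

This gives at most $\iota^2$ disjoint cells, which miss $\Gamma$-mass at most $2^{-\iota}\le\eta$. Let $\bar N_C$ be the $\Gamma$-average of $N_{\pi,o}$ over a cell $C$. On $C$ we have
\begin{equation}\label{eq:cell}
N_{\pi,o}\le2S\iota\big(\bar N_C+\eta\|\cdot\|_\infty\big).
\end{equation}

Let $\varphi_C$ and $\psi_C$ be the densities of the two marginals of $\Gamma|_C$ with respect to $\nu$ and $\lambda$. Then $\sum_C\varphi_C\le1$ and $\psi_C\le1$. Define
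\[
w_o(\theta',\pi)=\sum_C\frac{\varphi_C(\theta')\psi_C(\pi)}{\Gamma(C)}.
\]

For (a), $\iint w_o=\sum_C\Gamma(C)\le1$. By Cauchy--Schwarz, $w_o^2\le\sum_C\varphi_C\psi_C/\Gamma(C)^2$, and each summand has integral $1$.

For (b), $\int w_o\,d\lambda=\sum_C\varphi_C\le1$, which bounds the first marginal. For the second, let $\bar f_C$ be the $\Gamma$-average of $f^{\theta'}(o)$ over $C$. By \eqref{eq:bin},
\[
\lambda(\pi)\int f^{\theta'}(o)w_o\,d\nu=\sum_C\bar f_C\,\Gamma\big(C\cap(\varTheta\times\{\pi\})\big)\le\int_{\varTheta\times\{\pi\}}\big(2f^{\theta'}(o)+\rho(o)\big)\,d\Gamma.
\]
The sum of the right side over $o$ is at most $6S\lambda(\pi)$.

For (c), integrate \eqref{eq:cell} over each cell, and note that
$\sum_C\int\bar N_C(\bE^{\theta'})\varphi_C\,d\nu=\iint N_{\pi,o}(\bE^{\theta'})w_o$.
The terms containing $\eta$ contribute at most $2S\iota\eta c$, and the uncovered set contributes at most $\eta c$.
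\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put
\[
n=\lfloor O/6\rfloor,\qquad g=2\gamma,\qquad\epsilon=\frac1{64g}\sqrt{\frac n{Km^3}}.
\]
The hypotheses give $m\ge11$, $mg\le1/8$, $2^m\ge n/g^2$ and $\epsilon\le1/2$.

States are pairs $(u,v)\in\{\pm1\}^2$ and actions are signs. Observations are triples $(x,y,z)\in[n]\times\{\pm1\}\times\{-1,0,1\}$, and any remaining symbols are unused. The parameter consists of a lock $a^\star\in\{\pm1\}^{m-1}$ and labelings $\mu_1,\dots,\mu_m\in\{\pm1\}^n$. These are independent and uniform under the prior. Set $\mu_h\equiv1$ for $h>m$. The \emph{clear signal} of the state $(u,v)$ at step $h$ is $(x,u\mu_h(x),v)$, with $x$ uniform on $[n]$.

In each episode, $\sigma_1$ is a uniform sign. The first transition draws an independent sign $\chi$ with $\Pr(\chi=1)=\epsilon$. For $h<m$, we set $\sigma_{h+1}=\sigma_h$ if $\chi=1$ and $a_h=a_h^\star$. Otherwise $\sigma_{h+1}$ is a fresh uniform sign. The transition into step $m$ also draws a fresh uniform sign $v$. The states and observations are as follows.
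\begin{center}
\begin{tabular}{lll}
Step & State & Observation\\\hline
$h=1$ & $(\sigma_1,1)$ & clear signal\\
$1<h<m$ & $(\sigma_h,\chi)$ & clear signal with probability $g$, else uniform on $[n]\times\{\pm1\}^2$\\
$h=m$ & $(\sigma_mv,v)$ & clear signal, with $z$ replaced by $0$ with probability $1/2$\\
$h>m$ & $(a_mv,1)$ & clear signal
\end{tabular}
\end{center}
The reward is $\one\{y=1\}$ for $h>m$ and zero otherwise. Hence $V^\pi=(H-m)\Pr^\pi(a_m=v)$.

We check Assumption~\ref{as:rev}. For $h=1$ and $h>m$, the decoding map $(x,y,z)\mapsto(y\mu_h(x),z)$ is a left inverse of norm $1$. For $h=m$, decoding the observations with $z\ne0$ and doubling gives norm $2$. For $1<h<m$, decoding turns $\bZ_h$ into $g\mathbf I+\frac{1-g}4\one\one^T$. The inverse of this matrix is $g^{-1}(\mathbf I-\frac{1-g}4\one\one^T)$, which has norm at most $2/g=1/\gamma$. Also $\kappa\le4$, since each step uses either $4n$ symbols of probability at most $1/n$ or $6n$ symbols of probability at most $1/(2n)$.

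We say that an episode \emph{opens} if $a_{1:m-1}=a^\star$, and we let $N$ be the number of episodes that open. At the steps $1<h<m$, each possible observation has probability between $\frac{1-g}{4n}$ and $\frac{1+3g}{4n}$ in every state. Since $o_1$ is independent of $\chi$, for any fixed parameter and policy,
\begin{equation}\label{eq:post}
\Pr(\chi=1\mid o_{1:m-1})\le\epsilon\Big(\frac{1+3g}{1-g}\Big)^m\le\epsilon e^{4/7}\le2\epsilon.
\end{equation}

\textbf{Step 1: Good policies must open the lock.} An agent that knows the parameter can open the lock and read both $\sigma_1$ and $\sigma_mv$. It plays $v$ if $v$ is displayed and $\sigma_1\sigma_mv$ otherwise. It succeeds with probability $3/4+\epsilon/4$.

Now take any policy $\pi$. Let $Q$ be the event that no clear signal is emitted at steps $2,\dots,m-1$. If $\chi=-1$, or if $Q$ holds and the episode does not open, then $\sigma_m$ is uniform given $o_{1:m-1}$ and $\sigma_mv$. In these cases an erased $v$ is guessed with probability $1/2$.

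On $Q$, the observations $o_{1:m-1}$ are independent of $\chi$. The remaining cases thus have probability
\[
\Pr(\chi=1,Q^c)+\Pr^\pi(\chi=1,Q,\text{open})\le\epsilon mg+\epsilon\Pr^\pi(\text{open}).
\]
So $\pi$ succeeds with probability at most $\frac34+\frac\epsilon4(mg+\Pr^\pi(\text{open}))$. Since $H-m\ge H/2$,
\begin{equation}\label{eq:gap}
V^*-V^\pi\ge\frac{H\epsilon}8\Big(\frac78-\Pr^\pi(\text{open})\Big).
\end{equation}

\textbf{Step 2: Reduce to a non-interactive experiment.} In the \emph{censored} environment, $\sigma_m$ is replaced by a fresh uniform sign whenever the episode opens. We simulate one censored episode from a random table whose law does not involve $a^\star$.

Draw $\chi$, and then independent signs $z_2,\dots,z_{m-1}$ with mean $g\chi$. Put $g_1=g_m=1$, and put $g_h=g(1+z_h)/(1+gz_h)\le2g$ for $1<h<m$. The table consists of the signs $z_h$ and $m$ rows. Row $1$ has an entry $(x,y)$ for each $h=1,\dots,m-1$. Row $t\ge2$ has one for each $h=t,\dots,m$. If $\chi=-1$, all entries are independent and uniform. If $\chi=1$, each row has its own hidden uniform sign $\sigma$. Given these signs, the entries are independent, $x$ is uniform, and $y$ has conditional mean $g_h\sigma\mu_h(x)$.

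The simulator starts in row $1$ and moves to row $h+1$ after a wrong action at step $h$. If the episode opens, it moves to row $m$. At a step $h<m$, it displays the entry of the current row together with $z_h$, where $z_1=1$. At step $m$, it draws $v$, turns the entry $(x,y)$ into $(x,yv,v)$, and erases the last coordinate with probability $1/2$. Later observations are generated from $a_mv$.

To see that this is exact, note that at a step $1<h<m$ the state $(\sigma,\chi)$ emits $(x,y,z)$ with probability
\[
\tfrac1{4n}\big[1+g\chi z+g(1+\chi z)\sigma\mu_h(x)y\big].
\]
So $z$ has mean $g\chi$, and when $\chi=1$ the conditional mean of $y$ is $g_h\sigma\mu_h(x)$. Each move to an unread row supplies a fresh sign. When $\chi=-1$, the sign is fresh at every step and $y$ is uniform.

A \emph{null table} has the same law for the signs $z_h$ and has independent uniform entries. If the simulator is fed null tables, the law of the interaction does not depend on $a^\star$. In that case $\E N=K2^{1-m}$. With $N_0=\lfloor K2^{5-m}\rfloor$, Markov's inequality gives
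\begin{equation}\label{eq:null}
\Pr_{\rm null}(N>N_0)\le1/16.
\end{equation}

\textbf{Step 3: The tables are close to null tables.} The likelihood ratio of one table is $L_\mu=1+\epsilon_z(G_\mu-1)$. Here $\epsilon_z=\Pr(\chi=1\mid z_{2:m-1})\le2\epsilon$, as in \eqref{eq:post}, and
\[
G_\mu=\prod_{\text{rows}}\E_\sigma\prod_{h\in\text{row}}\big(1+g_h\sigma\mu_h(x_h)y_h\big),
\]
where $(x_h,y_h)$ are the entries of the row in question. For a second labeling $\mu'$, put $\omega_h=\frac1n\sum_x\mu_h(x)\mu_h'(x)$. Averaging over uniform entries gives
\[
\E_{\rm null}[L_\mu L_{\mu'}]=1+\E_z\Big[\epsilon_z^2\Big(\prod_{t=1}^m\Psi_t-1\Big)\Big],\qquad
\Psi_t=\sum_{\substack{J\subseteq\text{row }t\\|J|\text{ even}}}\ \prod_{h\in J}g_h^2\omega_h\ \ge0.
\]

No row contains both $1$ and $m$. A nonempty even set $J$ is therefore determined by $J\setminus\{1,m\}$, and that set is nonempty. Hence
\[
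\Psi_t\le1+\big((1+4g^2)^m-1\big)\|\omega\|_\infty^2\le1+8g^2m\|\omega\|_\infty^2.
\]
Since $8g^2m^2\le1$, we get $\prod_t\Psi_t\le1+16g^2m^2\|\omega\|_\infty^2$. It follows that
\[
\big(\E_{\rm null}[L_\mu L_{\mu'}]\big)^K\le\exp\big(64K\epsilon^2g^2m^2\|\omega\|_2^2\big)=\exp\Big(\frac n{64m}\|\omega\|_2^2\Big).
\]

For independent uniform $\mu$ and $\mu'$, the $\omega_h$ are independent averages of $n$ uniform signs. They satisfy the sub-Gaussian bound $\E e^{c\omega_h^2}\le(1-2c/n)^{-1/2}$ for $0\le c<n/2$. So the chi-square divergence of $K$ tables, averaged over $\mu$, from $K$ null tables is at most
\[
\Big(1-\frac1{32m}\Big)^{-m/2}-1\le\frac1{63}.
\]
Their total variation distance is at most $1/(2\sqrt{63})\le0.063$. The simulator does not use $\mu$, so \eqref{eq:null} gives $\Pr_{\rm censored}(N>N_0)\le0.126$.

\textbf{Step 4: Remove the censoring.} Consider the hybrid environment that censors all openings after the first $N_0$. It agrees with the true environment until opening number $N_0+1$ has occurred. The event $\{N>N_0\}$ therefore has the same probability in both.

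Fix the parameter. By \eqref{eq:post}, in an uncensored opening $\sigma_m$ has conditional mean at most $2\epsilon$ in absolute value given $o_{1:m-1}$. Its KL divergence from a uniform sign is thus at most $4\epsilon^2$. By the chain rule and data processing, the KL divergence of the hybrid interaction from the censored one is at most $4\epsilon^2N_0\le1/(32m^3)$. By Pinsker's inequality, their total variation distance is at most $0.004$.

In the true environment we conclude that $\Pr(N>N_0)\le0.13$, and so
\begin{equation}\label{eq:EN}
\E N\le K/64+0.13K\le K/6.
\end{equation}
Summing \eqref{eq:gap} over the episodes gives $\BReg(\phi,K)\ge H\epsilon K/12$. Since $n\ge O/12$, the theorem follows. \qed

\medskip
For Remark~\ref{rem:pac}, take $K$ even and put $\varepsilon=\epsilon/32$, so that $K$ is of order $O/(\gamma^2\varepsilon^2m^3)$. Suppose that after $K/2$ episodes an algorithm returns an $\varepsilon H$-optimal policy with probability at least $3/4$. By \eqref{eq:gap}, such a policy opens with probability at least $5/8$. Playing the output for $K/2$ further episodes gives $\E N\ge15K/64$, which contradicts \eqref{eq:EN}.

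\section{Proof of Regret Upper Bounds}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

The parameters $\tilde\theta^k$ and $\theta^*$ have the same law, and $\pi^k$ is optimal for $\tilde\theta^k$. This gives the identity in (a). The inequality holds because the total reward lies in $[0,H]$.

Given $\cD_k$, the policy $\pi^k$ is independent of $\theta^*$, so the identity in (b) is the chain rule. For the bound, add the latent states to the data. The likelihood is then a factor free of $\theta$ times a monomial in the entries of $b_1^\theta$, $\mathbb T^\theta$ and $\bZ^\theta$. The exponents of this monomial form a sufficient statistic. There are at most $HS(O+SA)$ of them and each lies in $\{0,\dots,K\}$. Their entropy bounds $\cI$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

Condition on $\cD_k$, and let $\xi$ range over the sequences $(\tau_{H-1},o_H)$. Put $\bar\Pr^-(\xi)=\int\Pr_\theta^-(\xi)\,d\nu^k(\theta)$ and $\bar\pi(\xi)=\E\,\pi^k(\xi)$. The parameter $\theta^*$ is independent of $(\tilde\theta^k,\pi^k)$, and the total reward is a function of $\xi$ and $\pi^k$. Using $(x-y)_+\le2\sqrt x\,|\sqrt x-\sqrt y|$ and Cauchy--Schwarz,
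\begin{align*}
\E[V^{\pi^k}_{\tilde\theta^k}-V^{\pi^k}_{\theta^*}]
&\le H\,\E\sum_\xi\pi^k(\xi)\big(\bar\Pr^-(\xi)-\Pr^-_{\tilde\theta^k}(\xi)\big)_+\\
&\le2H\Big(\E\sum_{\xi:\bar\pi(\xi)>0}\frac{\pi^k(\xi)}{\bar\pi(\xi)}\bar\Pr^-(\xi)\Big)^{1/2}
\Big(\E\sum_\xi\bar\pi(\xi)\Big(\sqrt{\bar\Pr^-(\xi)}-\sqrt{\Pr^-_{\tilde\theta^k}(\xi)}\Big)^2\Big)^{1/2}.
\end{align*}
The first expectation is at most $\sum_\xi\bar\Pr^-(\xi)=A^{H-1}$. The second is the mean of $\Hel^2(\Pr_\theta^\pi,\bar\Pr^\pi)$ for independent $\theta\sim\nu^k$ and $\pi$ distributed as $\pi^k$, where $\bar\Pr^\pi=\int\Pr_\theta^\pi\,d\nu^k$. Since $\Hel^2\le\mathrm{KL}$, its average over $\cD_k$ is at most $\cI_k$. Summing over $k$ and using Lemma~\ref{lem:basic} completes the proof. \qed

\subsection{One-Step Errors}\label{app:errors}

Fix $\theta,\theta'\in\varTheta$ and $\pi\in\varPi$. Unprimed objects belong to $\theta$ and primed objects to $\theta'$. We write $\E^\pi$ for expectation under $\Pr^\pi_\theta$. Set $\mathbb T_{H,a}=\one^T$, so that step $H+1$ has a single state, and put
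\[
\bM_h(o,a)=\mathbb T_{h,a}\,\mathrm{diag}(\bZ_h(o,\cdot)).
\]

Along any history, define the predictions $p_h=\bZ_hb_h$ and the beliefs $b_{h+1}=\bM_h(o_h,a_h)b_h/p_h(o_h)$. If $p_h(o_h)=0$, set $b_{h+1}=\mathbb T_{h,a_h}b_h$ instead. In both cases $\bM_h(o_h,a_h)b_h=p_h(o_h)b_{h+1}$. Let $\bL_h=\bG_h'\bZ_h$ and $\bL_{H+1}=1$, so that $\|\bL_h\|_1\le1/\gamma$. Define
\begin{align*}
d_h&=b_h'-\bL_hb_h=\bG_h'(p_h'-p_h),& u_h&=\|d_h\|_1+\|p_h'-p_h\|_1,\\
\bE_h(o,a)&=\bM_h'(o,a)\bL_h-\bL_{h+1}\bM_h(o,a),& e_h(o)&=\|\bE_h(o,\pi_h(\tau_{h-1},o))\,b_h\|_1,\\
\bF_h&=\bZ_h'\bL_h-\bZ_h,
\end{align*}
with $d_{H+1}=u_{H+1}=0$. We call $u_h$ the belief error and $e_h(o)$ the one-step error. Both are functions of $\tau_{h-1}$.

\textbf{Quick Fact 1:} $u_h\le2\gamma^{-1}\|p_h'-p_h\|_1\le4\gamma^{-1}\Hel(p_h,p_h')$.

\textbf{Quick Fact 2:} $\|\bM_h'(o,a)x\|_1\le(\bZ_h'|x|)(o)$ for every $x$, and the right side sums over $o$ to $\|x\|_1$. Hence, for a probability vector $b$,
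\begin{equation}\label{eq:crude}
\|\bE_h(o,a)b\|_1\le(\bZ_h'|\bL_hb|)(o)+\gamma^{-1}(\bZ_hb)(o).
\end{equation}
In particular, $\|\bE_h(o,a)\|_{\rm sum}\le2S/\gamma$.

\textbf{Quick Fact 3:} $p_h'-p_h=\bZ_h'd_h+\bF_hb_h$. Hence $\|\bF_hb_h\|_1\le u_h\le2\|d_h\|_1+\|\bF_hb_h\|_1$.

The next two lemmas bound each kind of error in terms of the other.

\begin{lemma}\label{lem:back}
With $u_{h+1}$ evaluated at the history $(\tau_{h-1},o,\pi_h(\tau_{h-1},o))$,
\[
e_h(o)\le(\bZ_h'|d_h|)(o)+|p_h'(o)-p_h(o)|+p_h(o)u_{h+1}.
\]
\end{lemma}

\begin{proof}
We have
\[
\bE_hb_h=-\bM_h'd_h+p_h'(o)b_{h+1}'-p_h(o)\bL_{h+1}b_{h+1}=-\bM_h'd_h+(p_h'(o)-p_h(o))b_{h+1}'+p_h(o)d_{h+1}.
\]
Take norms and use Quick Fact 2.
\end{proof}

\begin{lemma}\label{lem:forward}
Let $\cX_h=\cX_h(\tau_{h-1})\subseteq\cO$ be arbitrary sets, and put
\[
R=\|d_1\|_1+\sum_{h=1}^H\E^\pi\sum_{o\notin\cX_h}e_h(o).
\]
Then, for every $h\in[H]$,
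\[
\E^\pi\big[u_h\one\{o_t\notin\cX_t\text{ for all }t<h\}\big]\le4R+3\,\E^\pi\|\bF_hb_h\|_1.
\]
If all the sets $\cX_h$ are empty, then $\|\Pr_{\theta'}^\pi-\Pr_\theta^\pi\|_\TV\le R/2$.
\end{lemma}

\begin{proof}
Write $P=\Pr_\theta^-(\tau_{h-1})$, $P'=\Pr_{\theta'}^-(\tau_{h-1})$ and $\Delta_h=P'b_h'-P\bL_hb_h$. Then $\Delta_1=d_1$ and
\[
\Delta_{h+1}=\bM_h'(o_h,a_h)\Delta_h+P\,\bE_h(o_h,a_h)b_h.
\]
Let $\mathcal G_h$ be the set of $\tau_h$ that agree with $\pi$ and have $o_t\notin\cX_t$ for all $t\le h$. By Quick Fact 2,
\[
\sum_{\mathcal G_h}\|\Delta_{h+1}\|_1\le\sum_{\mathcal G_{h-1}}\|\Delta_h\|_1+\E^\pi\sum_{o\notin\cX_h}e_h(o).
\]
By induction, $\sum_{\mathcal G_{h-1}}\|\Delta_h\|_1\le R$ for all $h\le H+1$. The second claim follows because $\Delta_{H+1}=\Pr_{\theta'}^-(\tau)-\Pr_\theta^-(\tau)$.

For the first claim, note that $\one^T\Delta_h=P'-P-P\one^T\bF_hb_h$ and $Pd_h=\Delta_h+(P-P')b_h'$. Together these give $P\|d_h\|_1\le2\|\Delta_h\|_1+P\|\bF_hb_h\|_1$. By Quick Fact 3, $Pu_h\le4\|\Delta_h\|_1+3P\|\bF_hb_h\|_1$. Now sum over $\mathcal G_{h-1}$.
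\end{proof}

\subsection{Proof of Proposition~\ref{prop:dec} and Theorem~\ref{thm:main}}\label{app:main}

Fix $\theta,\nu,\lambda$ and put $\zeta=\gamma^{-1}(\sqrt\beta+1/K)$. The objects of Appendix~\ref{app:errors} are now functions of $(\theta',\pi)$. The matrices $\bE_h$ and $\bF_h$ do not depend on $\pi$, while $b_h$, $p_h$ and $\E^\pi$ do not depend on $\theta'$. Quick Fact 1, Lemma~\ref{lem:hel} and data processing give
\begin{equation}\label{eq:second}
\iint\E^\pi u_h^2\le64\zeta^2.
\end{equation}

For $\delta\in[0,1]$, define the \emph{trimmed belief error} and its worst-case average:
\[
U_h^\delta(\theta',\pi)=\min_{\mathcal E:\ \Pr^\pi_\theta(\mathcal E)\le\delta}\E^\pi[u_h\one_{\mathcal E^c}],\qquad
W(\delta)=\max_{h\in[H]}\ \sup_\Gamma\int U_h^\delta\,d\Gamma.
\]
The minimum is over sets of histories $\tau_{h-1}$, and the supremum is over sub-couplings. Clearly $W(1)=0$. Put $D=4HS^2A\iota$.

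\textbf{Claim:} There is an absolute constant $C_1\ge1$ such that, for all $\delta\in(0,1]$ and $M\ge D$,
\begin{equation}\label{eq:rec}
W(D\delta/M)\le C_1D\Big(W(\delta)+\iota\big(1+\sqrt{\delta M}\big)\zeta\Big).
\end{equation}
If also $M\ge O$, then the right side bounds $\int\|\Pr_{\theta'}^\pi-\Pr_\theta^\pi\|_\TV\,d\Gamma$ for every sub-coupling $\Gamma$.

Steps 1 to 3 prove the claim for a fixed sub-coupling $\Gamma$.

\textbf{Step 1: Choose the exceptional sets.} Let $\mathcal V$ be the span of the columns of $\bZ_h$ and $\bZ_h'$, and define
\[
f_h^{\theta'}(o)=\max\{|x(o)|:x\in\mathcal V,\ \|x\|_1\le1\},\qquad\rho_h(o)=\frac1O+\max_s\bZ_h(o,s).
\]
The numbers $f_h^{\theta'}(o)$ are the sensitivities of $\mathcal V$ in the sense of \citet{langberg2010}. By Auerbach's lemma, $\mathcal V$ has a basis $x_1,\dots,x_r$ of $\ell_1$-unit vectors in which every coefficient of any $x\in\mathcal V$ is at most $\|x\|_1$ in absolute value. So $f_h^{\theta'}(o)\le\sum_i|x_i(o)|$, and $\sum_of_h^{\theta'}(o)\le r\le2S$. Also $p_h\le\rho_h$ and $\sum_o\rho_h(o)\le2S$.

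Both $\bZ_h'|d_h|$ and $p_h'-p_h$ lie in $\mathcal V$, so Lemma~\ref{lem:back} gives
\begin{equation}\label{eq:local}
e_h(o)\le f_h^{\theta'}(o)\,u_h+p_h(o)\,u_{h+1}.
\end{equation}

Call $o$ \emph{heavy} for $(\theta',h)$ if $f_h^{\theta'}(o)>M\rho_h(o)$, and \emph{light} otherwise. The heavy observations have total $\rho_h$-mass at most $2S/M$. If $M\ge O$, there are none.

For each $(h,a,o,\pi)$, let $J$ be the set of histories $\tau_{h-1}$ with $\Pr_\theta^\pi(\tau_{h-1})>0$ and $\pi_h(\tau_{h-1},o)=a$. Apply Lemma~\ref{lem:outlier} with parameter $2\delta$ to the seminorms $x\mapsto|x^Tb_h(\tau_{h-1})|$, weighted by $\Pr_\theta^\pi$. This gives a set $J^\circ\subseteq J$, not depending on $\theta'$, with $\Pr_\theta^\pi(J\setminus J^\circ)\le2\delta S\iota$. Suppressing $h$ and $a$, define
\[
N_{\pi,o}(x)=\E^\pi\big[\one_J|x^Tb_h|\big],\qquad N^\circ_{\pi,o}(x)=\E^\pi\big[\one_{J^\circ}|x^Tb_h|\big].
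\]

On $J^\circ$ we have $2\delta|x^Tb_h|\le N^\circ_{\pi,o}(x)+\eta\|x\|_\infty$. An event $\mathcal E$ of probability at most $\delta$ thus contributes at most $\frac12(N^\circ_{\pi,o}(x)+\eta\|x\|_\infty)$ to $N^\circ_{\pi,o}(x)$. Rearranging,
\begin{equation}\label{eq:robust}
N^\circ_{\pi,o}(x)\le2\,\E^\pi\big[\one_{J\setminus\mathcal E}|x^Tb_h|\big]+\eta\|x\|_\infty.
\end{equation}

Let $\cX_h(\tau_{h-1})$ consist of the heavy $o$ for which $\tau_{h-1}\notin J^\circ$, where $J^\circ$ is taken at $a=\pi_h(\tau_{h-1},o)$. For every $(\theta',\pi)$,
\begin{equation}\label{eq:exc}
\Pr_\theta^\pi(\exists h:o_h\in\cX_h)\le\sum_h\sum_{o\text{ heavy}}\rho_h(o)\cdot A\cdot2\delta S\iota\le\frac{D\delta}M.
\end{equation}
With these sets, the quantity in Lemma~\ref{lem:forward} is
\begin{equation}\label{eq:R}
R=\|d_1\|_1+\sum_{h,a}\Big(\sum_{o\text{ light}}N_{\pi,o}(\bE_h(o,a))+\sum_{o\text{ heavy}}N^\circ_{\pi,o}(\bE_h(o,a))\Big).
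\end{equation}

\textbf{Step 2: Bound one-step errors with trimmed belief errors.} Fix $h$ and $a$. Write $f=f_h^{\theta'}$ and $Y_o=\E^\pi[\one\{o_h=o\}u_{h+1}]$. We use \eqref{eq:local} directly for $N_{\pi,o}$. For $N^\circ_{\pi,o}$, we first apply \eqref{eq:robust} to each row, with the event $\mathcal E$ that attains $U_h^\delta$. For every pair $(\theta',\pi)$ this gives
\begin{align}
N_{\pi,o}(\bE_h(o,a))&\le f(o)\,\E^\pi u_h+Y_o\le f(o)\Big(U_h^\delta+\sqrt{\delta\,\E^\pi u_h^2}\Big)+Y_o,\label{eq:light}\\
N^\circ_{\pi,o}(\bE_h(o,a))&\le2f(o)U_h^\delta+2Y_o+2\zeta/O.\label{eq:heavy}
\end{align}
The last term uses $\eta\|\bE_h(o,a)\|_{\rm sum}\le2S\eta/\gamma\le2\zeta/O$.

We apply Proposition~\ref{prop:resample} twice, with $c=2S/\gamma$. The first application uses the seminorms $N_{\pi,o}$ and the matrices $\one\{o\text{ light}\}\bE_h(o,a)$. The second uses $N^\circ_{\pi,o}$ and $\one\{o\text{ heavy}\}\bE_h(o,a)$. In each application, the additive terms in part (c) sum over $o$ to at most $6S\iota\zeta$. It remains to integrate \eqref{eq:light} and \eqref{eq:heavy} against the respective functions $w_o$.

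In both applications, part (b) gives
\[
\sum_o\iint f(o)U_h^\delta\,w_o\le6S\,W(\delta).
\]
Next, $Y_o^2\le\rho_h(o)\E^\pi[\one\{o_h=o\}u_{h+1}^2]$. By part (a), Cauchy--Schwarz and \eqref{eq:second},
\[
\sum_o\iint Y_ow_o\le\iota\Big(\sum_o\rho_h(o)\Big)^{1/2}\Big(\iint\E^\pi u_{h+1}^2\Big)^{1/2}\le8\sqrt{2S}\,\iota\zeta.
\]
The constant in \eqref{eq:heavy} contributes at most $2\zeta$, because $\iint w_o\le1$.

The square-root term in \eqref{eq:light} occurs only for light observations. For these,
\[
\iint\Big(\sum_{o\text{ light}}f(o)w_o\Big)^2\le2S\iint\sum_{o\text{ light}}f(o)w_o^2\le2SM\sum_o\rho_h(o)\,\iota^2\le4S^2M\iota^2.
\]
By Cauchy--Schwarz and \eqref{eq:second}, that term contributes at most $16S\iota\sqrt{\delta M}\,\zeta$.

Finally, $\|d_1\|_1\le u_1$, and $u_1$ depends only on $\theta'$. So $\int\|d_1\|_1\,d\Gamma\le8\zeta$. We multiply the bounds above by the factor $2S\iota$ from part (c) and sum over $(h,a)$ in \eqref{eq:R}. The result is
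\begin{equation}\label{eq:Rbound}
\int R\,d\Gamma\lesssim D\Big(W(\delta)+\iota\big(1+\sqrt{\delta M}\big)\zeta\Big).
\end{equation}

\textbf{Step 3: Bound trimmed belief errors with one-step errors.} By \eqref{eq:exc} and Lemma~\ref{lem:forward},
\[
U_h^{D\delta/M}\le4R+3\,\E^\pi\|\bF_hb_h\|_1.
\]
Put $\Sigma=\int\E^\pi[b_hb_h^T]\,d\lambda$ and $v(\theta')=\int\E^\pi\|\bF_hb_h\|_1^2\,d\lambda$. By Lemma~\ref{lem:lev}, $\|\bF_hb_h\|_1^2\le(b_h^T\Sigma^\dagger b_h)\,v(\theta')$ almost surely under any policy with $\lambda(\pi)>0$. We now use Cauchy--Schwarz, the bounds on the marginals of $\Gamma$, Quick Fact 3 and \eqref{eq:second}:
\[
\int\E^\pi\|\bF_hb_h\|_1\,d\Gamma\le\Big(\mathrm{tr}(\Sigma^\dagger\Sigma)\int v\,d\nu\Big)^{1/2}\le8\sqrt S\,\zeta.
\]
Together with \eqref{eq:Rbound}, this proves \eqref{eq:rec}. If $M\ge O$, all the sets $\cX_h$ are empty. The second part of the claim then follows from \eqref{eq:Rbound} and Lemma~\ref{lem:forward}.

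\textbf{Step 4: Iterate.} Put $y=O^{2^{1-\ell}}$, $\delta_r=y^{1-2^r}$ and $M_r=Dy^{2^r}$. Then
\[
\delta_0=1,\qquad D\delta_r/M_r=\delta_{r+1},\qquad\delta_rM_r=Dy,\qquad M_{\ell-1}=DO\ge O.
\]
Let $z=2\iota\sqrt{Dy}\,\zeta$. By \eqref{eq:rec}, $W(\delta_{r+1})+z\le2C_1D\,(W(\delta_r)+z)$. Since $W(\delta_0)=0$, we get $W(\delta_{\ell-1})+z\le(2C_1D)^{\ell-1}z$. The second part of the claim, applied at $(\delta_{\ell-1},M_{\ell-1})$, gives
\[
\int\|\Pr_{\theta'}^\pi-\Pr_\theta^\pi\|_\TV\,d\Gamma\le(2C_1D)^\ell\,\iota\sqrt D\,O^{2^{-\ell}}\zeta.
\]
This proves Proposition~\ref{prop:dec} with $C_0=8C_1$.

\textbf{Step 5: Sum over episodes.} Given $\cD_k$, the pair $(\tilde\theta^k,\pi^k)$ is independent of $\theta^*$. Apply Proposition~\ref{prop:dec} with $\theta=\theta^*$ and with $\Gamma$ the conditional law of this pair. Call the resulting quantity $\beta_k$.

Let $\bar\Pr^\pi=\int\Pr_\theta^\pi\,d\nu^k$. The triangle inequality for $\Hel$ gives
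\[
\Hel^2(\Pr_\theta^\pi,\Pr_{\theta'}^\pi)\le2\,\mathrm{KL}(\Pr_\theta^\pi\|\bar\Pr^\pi)+2\,\mathrm{KL}(\Pr_{\theta'}^\pi\|\bar\Pr^\pi).
\]
So $\E\beta_k\le4\cI_k$, and $\sum_k\E\sqrt{\beta_k}\le2\sqrt{K\cI}$. With Lemma~\ref{lem:basic}(a), this is the first inequality in \eqref{eq:main}.

The second inequality follows from $\cI\le BO$ and $3H\iota\le B/2$. For \eqref{eq:main2}, take $\ell=\lceil\log_2\log_2(4O)\rceil$, so that $O^{2^{-\ell}}\le2$. \qed

\subsection{Proof of Theorem~\ref{thm:kappa}}\label{app:kappa}

Put $\bar z_h(o)=\sup_\theta\max_s\bZ_h^\theta(o,s)$. Observations with $\bar z_h(o)=0$ have zero one-step error and are omitted from all sums. Let $\bE_h^k$ and $d_1^k$ be the objects of Appendix~\ref{app:errors} for $(\theta,\theta')=(\theta^*,\tilde\theta^k)$. Let $b_h^j$ be the belief of $\theta^*$ at $\tau_{h-1}^j$, and write
\[
a_h^j(o)=\pi_h^j(\tau_{h-1}^j,o),\qquad e_h^{k,j}(o)=\|\bE_h^k(o,a_h^j(o))\,b_h^j\|_1.
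\]
Given $\theta^*$ and $\tilde\theta^k$, the trajectory $\tau^k$ has law $\Pr_{\theta^*}^{\pi^k}$. Lemmas~\ref{lem:basic} and~\ref{lem:forward} therefore give
\begin{equation}\label{eq:k0}
\BReg(\PS,K)\le\frac H2\,\E\sum_k\Big(\|d_1^k\|_1+\sum_{h,o}e_h^{k,k}(o)\Big).
\end{equation}

\textbf{Step 1: Bound the errors on past trajectories.} Let $q_{j,h}^\theta(o,o')=p_h(o)p_{h+1}(o')$ be the prediction of the model $\theta$ for the pair $(o_h^j,o_{h+1}^j)$, given $\tau_{h-1}^j$ and $\pi^j$. For $h=H$, it predicts $o_H^j$ alone. Let $\bar q_{j,h}$ be the conditional law of the same variables given $(\cD_j,\pi^j,\tau_{h-1}^j)$.

The quantity $\E\,\mathrm{KL}(q_{j,h}^{\theta^*}\|\bar q_{j,h})$ is the conditional mutual information between $\theta^*$ and this pair. Each observation belongs to at most two pairs. By the chain rule, these quantities sum over $(j,h)$ to at most $2\cI$.

For $j<k$, the law $\bar q_{j,h}$ is a function of $\cD_k$. Moreover, $(\tilde\theta^k,\cD_k)$ has the same law as $(\theta^*,\cD_k)$. Put $\mathcal H_h^{k,j}=\Hel^2(q_{j,h}^{\theta^*},q_{j,h}^{\tilde\theta^k})$. The triangle inequality through $\bar q_{j,h}$ gives
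\begin{equation}\label{eq:k1}
\E\sum_{j<k}\sum_h\mathcal H_h^{k,j}\le8\cI.
\end{equation}

We now square the bound of Lemma~\ref{lem:back}. We use $(\bZ_h'|d_h|)(o)\le\bar z_h(o)\|d_h\|_1$ and $p_h,p_h'\le\bar z_h$, followed by Quick Fact 1 and Lemma~\ref{lem:hel}:
\begin{equation}\label{eq:k2}
\sum_o\frac{e_h^{k,j}(o)^2}{\bar z_h(o)}\le3\Big(\|d_h\|_1^2+4\Hel^2(p_h,p_h')+\sum_op_h(o)u_{h+1}^2\Big)\lesssim\gamma^{-2}\mathcal H_h^{k,j}.
\end{equation}
The right side of \eqref{eq:crude} is at most $2\bar z_h(o)/\gamma$, and its sum over $o$ is at most $2/\gamma$. So for any probability vector $b$ and any actions $a(o)$,
\begin{equation}\label{eq:k3}
\sum_o\|\bE_h^k(o,a(o))b\|_1^2/\bar z_h(o)\le4\gamma^{-2}.
\end{equation}

Finally, $\|d_1^k\|_1^2\le4\gamma^{-2}$, and $\|d_1^k\|_1^2\le4\gamma^{-2}\mathcal H_1^{k,j}$ for each $j<k$. By \eqref{eq:k1}, $k\,\E\|d_1^k\|_1^2\lesssim\gamma^{-2}(1+\cI)$. Hence
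\begin{equation}\label{eq:k4}
\sum_k\E\|d_1^k\|_1\lesssim\gamma^{-1}\sqrt{K(1+\cI)}.
\end{equation}

\textbf{Step 2: Pass to the current trajectory.} Define
\[
\Lambda_{h,o,a}^k=\mathbf I+\sum_{j\le k}\one\{a_h^j(o)=a\}\,b_h^j(b_h^j)^T,\qquad
x_{h,o}^k=(b_h^k)^T\big(\Lambda^k_{h,o,a_h^k(o)}\big)^{-1}b_h^k.
\]
For $a=a_h^k(o)$, the matrix determinant lemma gives
\[
x_{h,o}^k=1-\frac{\det\Lambda_{h,o,a}^{k-1}}{\det\Lambda_{h,o,a}^k}\le\log\frac{\det\Lambda_{h,o,a}^k}{\det\Lambda_{h,o,a}^{k-1}}.
\]
Telescoping for each action gives $\sum_kx_{h,o}^k\le AS\log(K+1)$. Therefore
\[
\sum_{k,h,o}\bar z_h(o)x_{h,o}^k\le\kappa HSA\log(K+1).
\]

By Lemma~\ref{lem:lev}, $e_h^{k,k}(o)^2\le x_{h,o}^k\,y_{h,o}^k$, where
\[
y_{h,o}^k=\sum_s\|\bE_h^k(o,a_h^k(o))\mathbf e_s\|_1^2+\sum_{j\le k}e_h^{k,j}(o)^2.
\]
We use \eqref{eq:k3} for the vectors $\mathbf e_s$ and for $j=k$, and \eqref{eq:k1} and \eqref{eq:k2} for $j<k$. For each $k$ this gives $\E\sum_{h,o}y_{h,o}^k/\bar z_h(o)\lesssim\gamma^{-2}(HS+\cI)$. By Cauchy--Schwarz,
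\[
\E\sum_{k,h,o}e_h^{k,k}(o)\lesssim\gamma^{-1}\sqrt{\kappa HSA\,(HS+\cI)\,K\log(K+1)}.
\]
Substitute this bound and \eqref{eq:k4} into \eqref{eq:k0}, and apply Lemma~\ref{lem:basic}(b). \qed

\section{Miscellaneous Auxiliary Results}

We use the standard inequalities $\|p-q\|_1\le2\Hel(p,q)$ and $\Hel^2(p,q)\le\mathrm{KL}(p\|q)$, together with data processing for $\Hel$. The two lemmas below are also standard.

\begin{lemma}\label{lem:hel}
Let $P(x,y)=P(x)P(y|x)$ and $Q(x,y)=Q(x)Q(y|x)$ be distributions on a finite set. Then
\[
\sum_xP(x)\Hel^2\big(P(\cdot|x),Q(\cdot|x)\big)\le4\Hel^2(P,Q).
\]
\end{lemma}

\begin{proof}
Write $\sqrt{P(x)}\big(\sqrt{P(y|x)}-\sqrt{Q(y|x)}\big)$ as
\[
\big(\sqrt{P(x,y)}-\sqrt{Q(x,y)}\big)+\big(\sqrt{Q(x)}-\sqrt{P(x)}\big)\sqrt{Q(y|x)}.
\]
As a vector indexed by $(x,y)$, each of the two terms has Euclidean norm at most $\Hel(P,Q)$.
\end{proof}

\begin{lemma}\label{lem:lev}
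Let $\Sigma=\sum_j\mu_jx_jx_j^T$ with $\mu_j\ge0$, and let $x$ lie in the range of $\Sigma$. For every matrix $\bE$,
\[
\|\bE x\|_1^2\le(x^T\Sigma^\dagger x)\sum_j\mu_j\|\bE x_j\|_1^2.
\]
\end{lemma}

\begin{proof}
We have $x=\sum_j\mu_j(x_j^T\Sigma^\dagger x)x_j$ and $\sum_j\mu_j(x_j^T\Sigma^\dagger x)^2=x^T\Sigma^\dagger x$. Apply the triangle inequality and then Cauchy--Schwarz.
\end{proof}

\end{document}
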